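\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Hessian Weighting and the Sharp Constant in Doob's Inequality with Matrix Weights}
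\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the Hessian-weighted averages of $d$-dimensional local estimates can become when sites are combined along a hierarchy. The relevant operator is the matrix-weighted Doob maximal function. Petermichl, Pott and Reguera asked how its $L^2$ norm grows with $d$, and the best published bound is $2d$. We show that the order of growth is $\sqrt d$. For real weights the best constant is exactly $1+\sqrt d$, and for complex weights it lies between $1+\sqrt d$ and $1+\sqrt{2d-1}$. For real weights, we also show that the best constant for the maximal residual is $\sqrt{d+1}$. In the proofs, we sort sites into cohorts, pad each cohort with zeros, and summarize it by one Hessian-weighted vector. Two cohorts can be merged at no cost unless their summaries form an obtuse angle, so only a few cohorts are needed in any group.
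\end{abstract}

\section{Introduction}\label{sec:intro}

When data are held at separate sites, local estimates of a vector of coefficients are often combined with matrix weights. In the federated methods of \citet{xiong}, each site reports an estimate and a Hessian. The reports are padded with zeros to a common format and averaged with the Hessians as weights. These weights are chosen so that the average solves the linearized first-order condition of the combined data. The same operation can be applied at each level of a hierarchy, for example to hospitals, regions and countries. For scalar weights, Doob's inequality controls all levels at once: the largest average seen by a site has $L^2$ norm at most twice that of the local estimates \citep{doob}.

A numerical example in \citet[Appendix B.1]{xiong} shows why matrix weights are harder. Two sites have treatment coefficients $-0.67$ and $-0.02$, and a matrix-weighted average of their coefficient vectors has treatment coefficient $-0.71$. An average can therefore overshoot all of its inputs, and arguments based on positivity do not apply. The question is how far such overshoots can accumulate along a hierarchy.

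In this paper, we answer this question, which has been posed in harmonic analysis. Let $W$ be an integrable function on $[0,1)$ with values in the positive definite $d\times d$ matrices, and let $\av{\cdot}_I$ denote the mean over a dyadic interval $I$. The matrix-weighted Doob maximal function is
\begin{equation}\label{eq:MW}
M^Wf(x)=\sup_{I\ni x}\big|W^{1/2}(x)\av{W}_I^{-1}\av{W^{1/2}f}_I\big|.
\end{equation}
The vector $\av{W}_I^{-1}\av{W^{1/2}f}_I$ is the Hessian-weighted average of the local estimates $W^{-1/2}f$. \citet{ppr} show that $M^W$ is bounded on $L^2$ uniformly in $W$. In their Section 5.2, they ask for the growth of its norm with the dimension.

We make three contributions. First, we prove that the norm of $M^W$ is at most $1+\sqrt d$ for real weights and at most $1+\sqrt{2d-1}$ for complex weights. Both bounds hold for arbitrary filtrations, and both equal Doob's constant when $d=1$. Second, we construct real weights for which the norm approaches $1+\sqrt d$. This settles the order of growth over both fields and gives the exact constant over the reals.\footnote{We do not determine the exact constant for complex weights when $d\ge2$. Our two bounds on it differ by a factor of less than $\sqrt2$.} Third, we bound the largest disagreement between a site and any group that contains it. For real weights, the sum of the squared disagreements is at most $d+1$ times the usual heterogeneity statistic, and $d+1$ is sharp.

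These results connect to two bodies of work. In statistics, weighting by derivatives of estimating equations also appears in \citet{linxi}. \citet{cl} describe the possible positions of a matrix-weighted average of two vectors, and \citet{hk} give worst-case energy bounds for recursive least squares. In contrast, we allow each observation to select its own level of aggregation. In harmonic analysis, much of the work on matrix-weighted maximal operators assumes a Muckenhoupt-type condition on the weight; see \citet{cenlu} and \citet{hongyin} for recent results. We assume no such condition. In this generality, the convex body analogue of \eqref{eq:MW} can be unbounded \citep{npst}.

The closest earlier results are those of \citet{ct}, \citet{ppr} and \citet{kmr}. Building on \citet{nptv}, \citet{ct} prove a matrix-weighted Carleson embedding theorem with constant $4e^2d^2$, and \citet{kmr} reduce this constant to $4d^2$. \citet{ppr} bound $\norm{M^W}^2$ by the embedding constant, which gives $\norm{M^W}\le 2d$. They also obtain the constant $2$ for a smaller maximal function that remembers only one earlier average. We know of no better published upper bound for $M^W$, and of no published lower bound that grows with $d$. Our proof does not use the embedding theorem. It combines the projection property of matrix-weighted averages, which have the same form as the Hessian weighting of \citet{xiong}, with a classical fact about obtuse angles. Its final telescoping step is of the kind used in pathwise proofs of the scalar inequality \citep{abpst}.

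\section{Model, Assumptions, and Preliminaries}\label{sec:model}

Section \ref{sec:setup} introduces sites and hierarchies. Section \ref{sec:weighting} records the properties of Hessian weighting and zero padding that we need. Section \ref{sec:targets} defines the quantities to be bounded.

\subsection{Model Setup}\label{sec:setup}

Let $\F$ be $\R$ or $\Cx$. The \emph{sites} are the points of a measure space $(\Omega,\mu)$. Site $\omega$ has a positive semidefinite Hessian $H(\omega)\in\F^{d\times d}$ and a local estimate $\beta(\omega)\in\F^d$, both measurable in $\omega$. Federated estimation corresponds to a finite set $\Omega$ with counting measure. For a vector $v$, let $|v|_H^2=v^*Hv$. For functions $g,h:\Omega\to\F^d$, let
\[
\ip{g}{h}=\int_\Omega h^*Hg\,d\mu,\qquad \norm{g}^2=\ip{g}{g}.
\]
The space $L^2(H)$ consists of the functions of finite norm, modulo those of norm zero. We write $\norm{\cdot}_2$ for the ordinary norm of $L^2(\mu)$.

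\begin{assumption}[Integrability]\label{ass:int}
$\int_\Omega\tr H\,d\mu<\infty$ and $\norm{\beta}<\infty$.
\end{assumption}

A \emph{hierarchy} is a sequence $\cP_0,\cP_1,\dots$ of finite measurable partitions of $\Omega$, each refining the previous one. The elements of $\cP_n$ are the \emph{groups} at level $n$.

\subsection{Hessian Weighting and Zero Padding}\label{sec:weighting}

\subsubsection{Hessian Weighting}

For a group $I$ and a function $g\in L^2(H)$, define
\begin{equation}\label{eq:fed}
H_I=\int_IH\,d\mu,\qquad g_I=H_I^{+}\int_IHg\,d\mu,\qquad P_ng=\sum_{I\in\cP_n}\one_I\,g_I,
\end{equation}
where $H_I^+$ is the Moore--Penrose inverse. Thus $P_n$ replaces the report of each site by the federated estimate of its group. The first-order condition $\int_IH(g-g_I)\,d\mu=0$ has the following standard consequences.

\begin{lemma}\label{lem:proj}
Suppose Assumption \ref{ass:int} holds. Then $P_n$ is the orthogonal projection of $L^2(H)$ onto the functions that are constant on each group at level $n$. If $m\le n$, then $P_mP_n=P_nP_m=P_m$, and $P_n(\one_Ig)=\one_IP_ng$ for every $I\in\cP_m$.
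\end{lemma}

The \emph{heterogeneity} of $g$ at level $n$ is
\[
Q_n(g)=\norm{g-P_ng}^2=\norm{g}^2-\norm{P_ng}^2 .
\]
For a single group with inverse variance weights, this is Cochran's $Q$ statistic.

\subsubsection{Zero Padding}

\citet{xiong} pad with zeros the coefficients that a site does not have. We pad the sites that do not belong to a given set $C$. That is, we replace $g$ by $\one_Cg$ and keep every Hessian. If $C$ lies in one group at level $n$, then $P_n(\one_Cg)$ is described by a single vector in $\F^d$, however many sites $C$ contains. Padded functions $h$ and $h'$ that come from disjoint sets are orthogonal, so
\begin{equation}\label{eq:merge}
Q_n(h+h')=Q_n(h)+Q_n(h')-2\re\ip{P_nh}{P_nh'}.
\end{equation}
The cost of combining two sets therefore depends only on their federated estimates.

\subsection{Target Quantities}\label{sec:targets}

Let $\beta_n=P_n\beta$. The \emph{maximal estimate} and the \emph{maximal residual} are
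\[
\cM\beta(\omega)=\sup_{n\ge0}|\beta_n(\omega)|_{H(\omega)},\qquad
\cR\beta(\omega)=\sup_{n\ge0}|\beta(\omega)-\beta_n(\omega)|_{H(\omega)}.
\]
Each site measures these quantities with its own Hessian, so sites in the same group may attain the supremum at different levels. For the dyadic partitions of $[0,1)$, with $H=W$ and $\beta=W^{-1/2}f$, we have $\cM\beta=M^Wf$ and $\norm{\beta}=\norm{f}_2$.

\section{Federated Cohorts}\label{sec:cohorts}

This section gives the construction behind our upper bounds. It has a \textbf{plain} version, used for $\cR$, and an \textbf{aligned} version, used for $\cM$. The inputs are a final level $N$, a measurable function $\tau:\Omega\to\{0,\dots,N\}$, and a function $g\in L^2(H)$. In the proofs, $\tau(\omega)$ is the level at which site $\omega$ attains its maximum.

A \emph{cohort} at level $n$ is a function $h=\zeta\one_Cg$, where $\zeta$ is a measurable $\F$-valued function of modulus one and the \emph{membership} $C$ is a measurable subset of one group at level $n$. We build finite families $\cC_0,\dots,\cC_N$ of cohorts. The memberships in $\cC_n$ are pairwise disjoint subsets of $\{\tau\le n\}$. Start with $\cC_{-1}$ empty, and obtain $\cC_n$ from $\cC_{n-1}$ in three steps.

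\begin{enumerate}
\item \textbf{Enroll and split.} Add $\one_{\{\tau=n\}}g$ to $\cC_{n-1}$. Replace each function $h$ in the resulting family by its pieces $\one_Ih$, $I\in\cP_n$.
\item \textbf{Align} (aligned version only). Discard each cohort with $\ip{h}{\beta_n}=0$. Multiply each remaining cohort by a constant of modulus one so that $\ip{h}{\beta_n}>0$.
\item \textbf{Merge.} While two cohorts $h,h'$ in the same group satisfy $\re\ip{P_nh}{P_nh'}\ge0$, replace them by $h+h'$.
\end{enumerate}

The last step terminates because each merger reduces the number of cohorts. By \eqref{eq:merge}, no merger increases the total heterogeneity. When merging stops, the federated estimates of the cohorts in any one group form pairwise obtuse angles. This limits their number to the value of $\kappa$ in Table \ref{tab:kappa}.

\begin{table}[ht]
\centering
\caption{Largest Possible Number of Cohorts in a Group}\label{tab:kappa}
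\begin{tabular}{l|c|c}
\toprule
 & Aligned version & Plain version\\
\midrule
Quantity to be bounded & $\cM\beta$ & $\cR\beta$\\
$\kappa$ for $\F=\R$ & $d$ & $d+1$\\
$\kappa$ for $\F=\Cx$ & $2d-1$ & $2d+1$\\
Result & Theorem \ref{thm:max} & Theorem \ref{thm:res}\\
\bottomrule
\end{tabular}
\end{table}

Let $\Delta_n=P_{n+1}-P_n$ for $n<N$, and let $\Delta_N=\Id-P_N$. These are mutually orthogonal projections. Let $G_n=\sum_{h\in\cC_n}h$.

\begin{proposition}\label{prop:cohort}
Suppose Assumption \ref{ass:int} holds. In either version, each group at level $n$ contains at most $\kappa$ cohorts of $\cC_n$, and
\begin{equation}\label{eq:key}
\sum_{n=0}^N\norm{\Delta_nG_n}^2\le\kappa\norm{g}^2 .
\end{equation}
\end{proposition}

Keeping a separate cohort for each value of $\tau$ would give \eqref{eq:key} with $N+1$ in place of $\kappa$. Merging replaces the depth of the hierarchy by the dimension of the parameter.

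\section{Sharp Results}\label{sec:results}

We now state the two maximal inequalities and their optimality. All proofs are in Appendix \ref{app:proofs}.

\subsection{Maximal Estimate}

\begin{theorem}[Maximal Estimate]\label{thm:max}
Suppose Assumption \ref{ass:int} holds. Let $\kappa=d$ if $\F=\R$, and let $\kappa=2d-1$ if $\F=\Cx$. For every hierarchy,
\begin{equation}\label{eq:max}
\norm{\cM\beta}_2\le\norm{\beta}+\sqrt{\kappa\,Q_0(\beta)}\le(1+\sqrt\kappa)\norm{\beta}.
\end{equation}
\end{theorem}

The bound does not depend on the number of sites, the number of levels, or the condition numbers of the Hessians. The dimension multiplies only the heterogeneity term.

\subsection{Maximal Residual}

\begin{theorem}[Maximal Residual]\label{thm:res}
Suppose Assumption \ref{ass:int} holds. Let $\kappa=d+1$ if $\F=\R$, and let $\kappa=2d+1$ if $\F=\Cx$. For every hierarchy,
\[
\norm{\cR\beta}_2^2\le\kappa\,Q_0(\beta).
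\]
\end{theorem}

\subsection{Optimality of the Constants}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge1$ and $\varepsilon>0$. There are finitely many sites with real positive definite Hessians, a hierarchy, and real local estimates such that
\begin{equation}\label{eq:sharp1}
\norm{\cM\beta}_2^2>\big((1+\sqrt d)^2-\varepsilon\big)\norm{\beta}^2 .
\end{equation}
There is another such configuration with
\begin{equation}\label{eq:sharp2}
\norm{\cR\beta}_2^2>(d+1-\varepsilon)\norm{\beta}^2 .
\end{equation}
Each inequality can also be realized on $[0,1)$ with the dyadic hierarchy and a real positive definite step function $H$.
\end{theorem}

Since $Q_0(\beta)\le\norm{\beta}^2$, the real constants in both Theorem \ref{thm:max} and Theorem \ref{thm:res} are optimal. The examples are regressions with $d$ covariates that vary on widely separated time scales.\footnote{Widely separated exponential rates are a familiar source of extremal examples in model reduction, where they show that the error bound of \citet{enns} and \citet{glover} is tight. We borrow this device.} Each covariate overshoots by a factor of two, so that it reflects the residual vector instead of projecting it. In the first example, the $d$ reflections send the residual from the unit vector $d^{-1/2}(1,\dots,1)^\top$ to each of the $d$ negative coordinate vectors in turn. A site with response $d^{-1/2}$ then sees a fitted value close to $1+d^{-1/2}$ at some level.

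\section{Applications}\label{sec:applications}

\subsection{The Matrix-Weighted Doob Inequality}

The following corollary answers the question of \citet{ppr}.

\begin{corollary}\label{cor:doob}
Let $K_\F(d)$ be the supremum of the norm of $M^W:L^2([0,1);\F^d)\to L^2([0,1))$ over integrable positive definite weights $W$ with entries in $\F$. Then
\[
K_\R(d)=1+\sqrt d,\qquad 1+\sqrt d\le K_\Cx(d)\le1+\sqrt{2d-1}.
\]
Moreover, let $(\mathcal F_n)_{n\ge0}$ be any filtration of a probability space, and let $W$ be an integrable random matrix that is almost surely positive definite. For every square integrable random vector $f$, with $\kappa$ as in Theorem \ref{thm:max},
\begin{equation}\label{eq:general}
\Big\|\sup_n\big|W^{1/2}\,\E[W\mid\mathcal F_n]^{-1}\,\E[W^{1/2}f\mid\mathcal F_n]\big|\Big\|_2\le(1+\sqrt\kappa)\norm{f}_2 .
\end{equation}
\end{corollary}

\begin{remark}
Suppose that $W^{-1}$ is also integrable, and that numbers $\alpha_I\ge0$ satisfy $\sum_{I\subseteq J}\alpha_I\le|J|$ for every dyadic interval $J$. \citet[Section 4.1]{ppr} show that
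\[
\sum_I\alpha_I\Big|\big(\av{W^{-1}}_I^{-1}\av{W^{-1/2}g}_I\big)^*\av{W}_I^{-1}\av{W^{1/2}f}_I\Big|\le\int_0^1M^Wf\cdot M^{W^{-1}}g\,dx .
\]
By Corollary \ref{cor:doob}, their bilinear embedding theorem holds with constant $(1+\sqrt{2d-1})^2\le4d$. The earlier bound on $M^W$ gives $4d^2$.
\end{remark}

\subsection{Least Squares on Nested Samples}

Let $x\in L^2(\mu;\R^d)$ be a covariate vector and let $y\in L^2(\mu)$ be a real response. Let $\hat y_n$ be the fitted values from a separate least squares regression of $y$ on $x$ in each group at level $n$.

\begin{corollary}\label{cor:ls}
For every design and every hierarchy,
\[
\Big\|\sup_n|\hat y_n|\Big\|_2\le(1+\sqrt d)\norm{y}_2,\qquad
\Big\|\sup_n|y-\hat y_n|\Big\|_2^2\le(d+1)\norm{y-\hat y_0}_2^2 .
\]
Neither constant can be reduced.
\end{corollary}

The corollary covers piecewise polynomial fits under an arbitrary measure for which the polynomials are square integrable. It also covers recursive least squares. If $\hat\beta_t$ is fitted to the first $t$ observations, then $\sum_i\max_{t\ge i}(x_i^\top\hat\beta_t)^2\le(1+\sqrt d)^2\sum_iy_i^2$. The inequalities are deterministic, so the hierarchy may be chosen after looking at the data.

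\subsection{Federation with Site-Specific Parameters}

In the unrestricted estimator of \citet{xiong}, all sites share $d_{\mathrm s}$ coefficients, and each site has further coefficients of its own. The padded parameter then has a dimension that grows with the number of sites. Only the shared dimension enters our bounds.

\begin{corollary}\label{cor:pad}
Suppose there are finitely many sites, each with a real positive definite Hessian for its shared and site-specific coefficients. Pad the estimates and Hessians with zeros in the coordinates specific to other sites. Then, for every hierarchy,
\[
\norm{\cM\beta}_2\le(1+\sqrt{d_{\mathrm s}})\norm{\beta},\qquad \norm{\cR\beta}_2^2\le(d_{\mathrm s}+1)\,Q_0(\beta).
\]
\end{corollary}

\section{Conclusion}

The worst-case norm of the matrix-weighted Doob maximal function grows like $\sqrt d$, and it equals $1+\sqrt d$ for real weights. The upper bound holds because Hessian weighting summarizes any zero-padded set of sites by one vector, and few vectors can form pairwise obtuse angles. The lower bound holds because the overshoot of a matrix-weighted average can occur once for each dimension.

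Two questions remain. The first is whether $K_\Cx(d)=1+\sqrt d$ for $d\ge2$. The second is whether a similar inequality holds for exact pooled minimizers of convex losses, for which Hessian weighting is only an approximation.

\appendix

\section{Supplementary Details and Results}

The following lemma is classical; see \citet{rankin} and \citet[Section 10.1]{humphreys}. We include its short proof.

\begin{lemma}\label{lem:obtuse}
Let $v_1,\dots,v_m$ lie in a real inner product space of dimension $r$, with $\ip{v_i}{v_j}<0$ for all $i\ne j$.
\begin{enumerate}
\item[(a)] If some vector $z$ satisfies $\ip{v_i}{z}>0$ for all $i$, then $m\le r$.
\item[(b)] In all cases, $m\le r+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose $\sum_ia_iv_i=0$, and let
\[
u=\sum_{a_i>0}a_iv_i=\sum_{a_j<0}(-a_j)v_j .
\]
The inner product of the two sums is at most zero, so $u=0$. Taking the inner product of each sum with $z$ shows that both sums are empty. Hence the $v_i$ are linearly independent. For (b), apply (a) to $v_1,\dots,v_{m-1}$ with $z=-v_m$.
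\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:proj}}

\begin{proof}
Since $|Hg|\le(\tr H)^{1/2}|g|_H$, the function $Hg$ is integrable. If $H_Iv=0$, then $\int_Iv^*Hv\,d\mu=0$. In that case $Hv=0$ almost everywhere on $I$, and $v^*\int_IHg\,d\mu=0$. Thus $\int_IHg\,d\mu$ lies in the range of $H_I$, and \eqref{eq:fed} gives $\int_IH(g-g_I)\,d\mu=0$.

It follows that $g-P_ng$ is orthogonal to $\one_Iv$ for every $I\in\cP_n$ and $v\in\F^d$. This identifies $P_n$ as the stated projection. The ranges of the $P_n$ increase with $n$, which gives the product formula. Finally, each group at level $n\ge m$ is either contained in $I\in\cP_m$ or disjoint from it. The last identity therefore follows from \eqref{eq:fed}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cohort}}

\begin{proof}
The first step is to count the cohorts. Fix $I\in\cP_n$, and give the space $V_I=\{\one_Iv:v\in\F^d\}\subseteq L^2(H)$ the real inner product $\re\ip{\cdot}{\cdot}$. Its real dimension is at most $d$ if $\F=\R$, and at most $2d$ if $\F=\Cx$. When merging stops, the vectors $P_nh$ of the cohorts in $I$ lie in $V_I$ and have pairwise negative inner products. Lemma \ref{lem:obtuse}(b) gives the count for the plain version.

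For the aligned version, suppose that $I$ contains at least one cohort, and let $z=\one_I\beta_n\in V_I$. After alignment, each cohort in $I$ satisfies
\[
\ip{P_nh}{z}=\ip{h}{\beta_n}>0 .
\]
Sums of cohorts inherit this property, so it still holds after merging. If $\F=\R$, Lemma \ref{lem:obtuse}(a) gives at most $d$ cohorts. If $\F=\Cx$, then $z$ and all the vectors $P_nh$ lie in $\{u\in V_I:\operatorname{Im}\ip{u}{z}=0\}$. Since $z\ne0$, this real subspace has dimension at most $2d-1$, and the same lemma gives at most $2d-1$ cohorts.

The second step is to show that
\begin{equation}\label{eq:bessel}
\sum_{n=0}^N\sum_{h\in\cC_n}\norm{\Delta_nh}^2\le\norm{g}^2 .
\end{equation}
Let $\Psi_n=\sum_{h\in\cC_n}Q_n(h)$. We follow the sum of the values of $Q_n$ through the construction of $\cC_n$. Splitting preserves this sum, because $(\Id-P_n)(\one_Ih)=\one_I(\Id-P_n)h$ for $I\in\cP_n$. Multiplying a cohort by a constant of modulus one also preserves it. Discarding a cohort cannot increase it, since $Q_n\ge0$. Merging cannot increase it, by \eqref{eq:merge} and the disjointness of memberships. Therefore
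\[
\Psi_n\le\sum_{h\in\cC_{n-1}}Q_n(h)+Q_n(\one_{\{\tau=n\}}g)\le\sum_{h\in\cC_{n-1}}Q_n(h)+\norm{\one_{\{\tau=n\}}g}^2 .
\]
In particular, $\Psi_0\le\norm{\one_{\{\tau=0\}}g}^2$. For $1\le n\le N$, Lemma \ref{lem:proj} gives $Q_{n-1}(h)=Q_n(h)+\norm{\Delta_{n-1}h}^2$, and hence
\[
\Psi_n+\sum_{h\in\cC_{n-1}}\norm{\Delta_{n-1}h}^2\le\Psi_{n-1}+\norm{\one_{\{\tau=n\}}g}^2 .
\]
Adding these inequalities and using $\Psi_N=\sum_{h\in\cC_N}\norm{\Delta_Nh}^2$ proves \eqref{eq:bessel}.

The last step is to combine the two bounds. If $h\in\cC_n$ belongs to the group $I$, then $\Delta_nh$ vanishes outside $I$ by Lemma \ref{lem:proj}. Different groups therefore contribute orthogonal terms to $\Delta_nG_n$. Each group contributes at most $\kappa$ terms, so the Cauchy--Schwarz inequality gives
\[
\norm{\Delta_nG_n}^2\le\kappa\sum_{h\in\cC_n}\norm{\Delta_nh}^2 .
\]
Summing over $n$ and applying \eqref{eq:bessel} proves \eqref{eq:key}.
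\end{proof}

\subsection{Proof of Theorem \ref{thm:max}}

\begin{proof}
By monotone convergence, it is enough to bound the maximum over $n\le N$ for a fixed $N$. We use the usual linearization. Let $\tau(\omega)$ be the smallest $n\le N$ that maximizes $|\beta_n(\omega)|_{H(\omega)}$, and let $g(\omega)=\beta_{\tau(\omega)}(\omega)$. Then $\norm{g}$ is finite and is the quantity to be bounded. Apply the aligned construction to $\tau$ and $g$, and set $G_{-1}=0$.

After enrolling and splitting at level $n$, the cohorts sum to $G_{n-1}+\one_{\{\tau=n\}}g$. Alignment replaces each number $\re\ip{h}{\beta_n}$ by $|\ip{h}{\beta_n}|$, and merging leaves the sum of the cohorts unchanged. Since $g=\beta_n$ on $\{\tau=n\}$, we obtain
\[
\re\ip{G_n}{\beta_n}\ge\re\ip{G_{n-1}}{\beta_n}+\norm{\one_{\{\tau=n\}}g}^2 .
\]
For $1\le n\le N$ we have $\beta_n=\beta_{n-1}+\Delta_{n-1}\beta$, so
\[
\ip{G_{n-1}}{\beta_n}=\ip{G_{n-1}}{\beta_{n-1}}+\ip{\Delta_{n-1}G_{n-1}}{\Delta_{n-1}\beta}.
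\]
Summing over $n=0,\dots,N$ gives
\begin{equation}\label{eq:telescope}
\norm{g}^2\le\re\ip{G_N}{\beta_N}-\sum_{n=0}^{N-1}\re\ip{\Delta_nG_n}{\Delta_n\beta}.
\end{equation}
The memberships in $\cC_N$ are disjoint, so $\norm{G_N}\le\norm{g}$. We also have $\norm{\beta_N}\le\norm{\beta}$ and $\sum_{n=0}^N\norm{\Delta_n\beta}^2=Q_0(\beta)$. Applying the Cauchy--Schwarz inequality and Proposition \ref{prop:cohort} to \eqref{eq:telescope} yields
\[
\norm{g}^2\le\norm{g}\,\norm{\beta}+\sqrt\kappa\,\norm{g}\sqrt{Q_0(\beta)} .
\]
This proves the first inequality in \eqref{eq:max}. The second follows from $Q_0(\beta)\le\norm{\beta}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:res}}

\begin{proof}
Again fix $N$. Let $\tau(\omega)$ be the smallest $n\le N$ that maximizes $|\beta(\omega)-\beta_n(\omega)|_{H(\omega)}$, and let $g(\omega)=\beta(\omega)-\beta_{\tau(\omega)}(\omega)$. Apply the plain construction. It neither discards nor rotates cohorts, so $G_n=\one_{\{\tau\le n\}}g$. Since $\beta-\beta_m=\sum_{n=m}^N\Delta_n\beta$,
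\[
\norm{g}^2=\sum_{m=0}^N\ip{\one_{\{\tau=m\}}g}{\beta-\beta_m}
=\sum_{n=0}^N\ip{G_n}{\Delta_n\beta}
=\sum_{n=0}^N\ip{\Delta_nG_n}{\Delta_n\beta}.
\]
By the Cauchy--Schwarz inequality and Proposition \ref{prop:cohort}, the last sum is at most $\sqrt\kappa\,\norm{g}\sqrt{Q_0(\beta)}$. Hence $\norm{g}^2\le\kappa\,Q_0(\beta)$, and we let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
The first step is to define a regression with countably many sites. Let $r_0,\dots,r_d$ be unit vectors in $\R^m$ with $r_j\ne r_{j-1}$, to be chosen below. For $1\le j\le d$, let
\[
\theta_j^\circ=|r_{j-1}-r_j|,\qquad c_j=(r_{j-1}-r_j)/\theta_j^\circ .
\]
Because $|r_{j-1}-r_j|^2=2(r_{j-1}-r_j)^\top r_{j-1}$, we have
\begin{equation}\label{eq:reflect}
\theta_j^\circ=2c_j^\top r_{j-1},\qquad \sum_{l=1}^j\theta_l^\circ c_l=r_0-r_j .
\end{equation}
For an integer $L\ge2$ and $0\le j\le d$, define rates and lags by
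\[
q_j=\exp\big(-L^{-2(d+1-j)}\big),\qquad k_j=L^{2(d-j)+1}.
\]
As $L\to\infty$,
\begin{equation}\label{eq:limits}
\frac{1-q_j^2}{1-q_jq_l}\to\begin{cases}2,&l<j,\\1,&l=j,\\0,&l>j,\end{cases}
\qquad\qquad
q_l^{k_j}\to\begin{cases}1,&l\le j,\\0,&l>j.\end{cases}
\end{equation}
For $i=0,1,\dots$, batch $i$ has the $m\times d$ design matrix and the response vector
\[
X_i=\big[\,q_1^ic_1,\ \dots,\ q_d^ic_d\,\big],\qquad Y_i=q_0^ir_0 .
\]
Each row of each batch is a site, and $\mu$ is counting measure. A site with row $x^\top$ and response $y$ has $H=xx^\top$ and $\beta=xy/|x|^2$. No row vanishes for the choices made below. For every $b\in\R^d$,
\begin{equation}\label{eq:rankone}
H\beta=xy,\qquad |b|_H=|x^\top b|,\qquad |\beta-b|_H=|y-x^\top b| .
\end{equation}
Assumption \ref{ass:int} holds, with $\norm{\beta}^2=\sum_{n\ge0}q_0^{2n}$. Let $T_n$ be the union of the batches $i\ge n$. The partition $\cP_n$ consists of $T_n$ and the individual batches $i<n$.

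The second step is to compute the federated estimates. Let $D=\operatorname{diag}(q_1,\dots,q_d)$. Summing geometric series gives
\[
\sum_{i\ge n}X_i^\top X_i=D^nAD^n,\qquad \sum_{i\ge n}X_i^\top Y_i=q_0^nD^na,
\]
where $A_{jl}=c_j^\top c_l/(1-q_jq_l)$ and $a_j=c_j^\top r_0/(1-q_jq_0)$. Multiply row $j$ of the system $A\theta=a$ by $1-q_j^2$. By \eqref{eq:limits}, the resulting system converges to
\[
\theta_j+2\sum_{l=1}^{j-1}(c_j^\top c_l)\,\theta_l=2c_j^\top r_0,\qquad j=1,\dots,d .
\]
The limiting system is triangular with unit diagonal, and \eqref{eq:reflect} shows that its solution is $\theta^\circ$. Hence $A$ is invertible for large $L$, and $\theta=A^{-1}a$ converges to $\theta^\circ$.

The federated estimate on $T_n$ is $\beta_{T_n}=q_0^nD^{-n}\theta$. For $0\le j\le d$, its fitted values and residuals on batch $n+k_j$ are
\[
X_{n+k_j}\beta_{T_n}=q_0^nz_j,\qquad Y_{n+k_j}-X_{n+k_j}\beta_{T_n}=q_0^nw_j,
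\]
where
\begin{equation}\label{eq:zw}
z_j=\sum_{l=1}^dq_l^{k_j}\theta_lc_l\to r_0-r_j,\qquad w_j=q_0^{k_j}r_0-z_j\to r_j .
\end{equation}
These limits follow from \eqref{eq:reflect} and \eqref{eq:limits}. The vectors $z_j$ and $w_j$ do not depend on $n$.

The third step is to choose the vectors $r_j$. For \eqref{eq:sharp1}, take $m=d$ with standard basis $e_1,\dots,e_d$. Let $r_0=d^{-1/2}\sum_je_j$ and $r_j=-e_j$. Row $j$ of each design matrix is nonzero because $e_j^\top c_j\ne0$. For the site in row $j$ of batch $n+k_j$, bound the supremum from below by its value at level $n$. Different pairs $(j,n)$ give different sites, so \eqref{eq:rankone} and \eqref{eq:zw} yield
\begin{equation}\label{eq:low1}
\frac{\norm{\cM\beta}_2^2}{\norm{\beta}^2}\ge\frac{\sum_{j=1}^d\sum_{n\ge0}q_0^{2n}(e_j^\top z_j)^2}{\sum_{n\ge0}q_0^{2n}}
=\sum_{j=1}^d(e_j^\top z_j)^2\to d\big(d^{-1/2}+1\big)^2=(1+\sqrt d)^2 .
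\end{equation}
For \eqref{eq:sharp2}, take $m=d+1$ with standard basis $e_0,\dots,e_d$, and let $r_j=e_j$. Then $c_j=(e_{j-1}-e_j)/\sqrt2$, so again no row vanishes. The same choice of levels, now for $j=0,\dots,d$, yields
\begin{equation}\label{eq:low2}
\frac{\norm{\cR\beta}_2^2}{\norm{\beta}^2}\ge\sum_{j=0}^d(e_j^\top w_j)^2\to d+1 .
\end{equation}
Thus \eqref{eq:sharp1} and \eqref{eq:sharp2} hold for the respective countable configurations when $L$ is large.

The last step is to make the examples finite and positive definite. Fix such an $L$. The strict inequalities remain true if the lower bounds in \eqref{eq:low1} and \eqref{eq:low2} use only the levels $n\le n_0$, for a large enough $n_0$. These finitely many terms involve finitely many sites. They depend continuously on the Hessians of those sites, on the invertible matrices $H_{T_n}$, and on the vectors $\int_{T_n}H\beta\,d\mu$, for $n\le n_0$. The inequalities therefore persist if we delete all batches $i\ge B$ for a large $B$. They also persist if we then add $\eta\,\Id$ to every Hessian and append a batch $B$ consisting of one site with $H=\eta\,\Id$ and $\beta=0$, for a small $\eta>0$. This gives the finite examples.

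To place them on $[0,1)$, assign batch $i<B$ to $[2^{-i-1},2^{-i})$ and batch $B$ to $[0,2^{-B})$. Divide each interval equally among the sites of its batch. On the subinterval of a site, let $\beta$ equal its local estimate, and let $H$ equal its Hessian divided by the length of the subinterval. The group $T_n$ becomes the dyadic interval $[0,2^{-n})$. The norm of $\beta$ and all terms in the lower bounds are unchanged.
\end{proof}

\subsection{Proof of Results in Section \ref{sec:applications}}

\begin{proof}[Proof of Corollary \ref{cor:doob}]
The bounds on $K_\F(d)$ follow from Theorems \ref{thm:max} and \ref{thm:sharp} with $W=H$ and $f=W^{1/2}\beta$. The real examples are also complex examples.

For \eqref{eq:general}, fix $N$, and regard $U_n=(\E[W\mid\mathcal F_n],\E[W^{1/2}f\mid\mathcal F_n])$ as a random point of some $\R^p$. For an integer $s\ge1$, partition $\R^p$ into the dyadic cubes of side $2^{-s}$ in $[-s,s)^p$ and the complement of their union. Let $\mathcal G_n^s$ be the finite $\sigma$-field that records the cells containing $U_0,\dots,U_n$. These $\sigma$-fields increase in both $n$ and $s$. Theorem \ref{thm:max} gives \eqref{eq:general} for the maximum over $n\le N$, with $\mathcal G_n^s$ in place of $\mathcal F_n$.

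As $s\to\infty$, the $\sigma$-fields $\mathcal G_n^s$ increase to $\sigma(U_0,\dots,U_n)$, which is contained in $\mathcal F_n$ and makes $U_n$ measurable. By martingale convergence,
\[
\big(\E[W\mid\mathcal G_n^s],\,\E[W^{1/2}f\mid\mathcal G_n^s]\big)\to U_n\quad\text{almost surely}.
\]
The matrix $\E[W\mid\mathcal F_n]$ is almost surely positive definite, so the weighted averages converge as well. Fatou's lemma in $s$ and monotone convergence in $N$ complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ls}]
Take $H=xx^\top$, with $\beta=xy/|x|^2$ where $x\ne0$ and $\beta=0$ elsewhere. Then $\hat y_n=x^\top\beta_n$, and \eqref{eq:rankone} holds where $x\ne0$. Where $x=0$, every fitted value is zero and every residual equals $y$. The two inequalities now follow from Theorems \ref{thm:max} and \ref{thm:res}. Their optimality follows from \eqref{eq:low1} and \eqref{eq:low2}, since those examples are least squares regressions.
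\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pad}]
Write the unpadded Hessian of site $k$ in blocks $H_{\mathrm{ss}}$, $H_{\mathrm{su}}$, $H_{\mathrm{us}}$ and $H_{\mathrm{uu}}$, where $\mathrm s$ marks shared and $\mathrm u$ marks site-specific coordinates. Let $J_k=H_{\mathrm{uu}}^{-1}H_{\mathrm{us}}$ and $S_k=H_{\mathrm{ss}}-H_{\mathrm{su}}J_k$. If a padded vector $b$ has shared part $b_{\mathrm s}$ and has part $b_k$ in the coordinates specific to site $k$, then
\[
|b|_{H(k)}^2=|b_{\mathrm s}|_{S_k}^2+|b_k+J_kb_{\mathrm s}|_{H_{\mathrm{uu}}}^2 .
\]
By Lemma \ref{lem:proj}, $\beta_I$ minimizes $\sum_{k\in I}|b-\beta(k)|_{H(k)}^2$. The vector $b_k$ occurs only in the term for site $k$. At the minimum, $b_k+J_kb_{\mathrm s}$ therefore equals its value at the local estimate $\beta(k)$, and $b_{\mathrm s}$ is the average of the local shared estimates with weights $S_k$. Hence there are numbers $\rho_k\ge0$ such that, for every group $I$ containing $k$,
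\begin{gather*}
|\beta_I|_{H(k)}^2=|\beta_{I,\mathrm s}|_{S_k}^2+\rho_k,\qquad
|\beta(k)|_{H(k)}^2=|\beta_{\mathrm s}(k)|_{S_k}^2+\rho_k,\\
|\beta(k)-\beta_I|_{H(k)}^2=|\beta_{\mathrm s}(k)-\beta_{I,\mathrm s}|_{S_k}^2 .
\end{gather*}
Apply Theorems \ref{thm:max} and \ref{thm:res} in dimension $d_{\mathrm s}$ with Hessians $S_k$. The bound on $\cR\beta$ is immediate. The bound on $\cM\beta$ follows after adding $\sum_k\rho_k$, because $(1+\sqrt{d_{\mathrm s}})^2\ge1$.
\end{proof}

\end{document}
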